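# Observation-Driven Auxiliary Models for Latent Diffusions, Accurate to Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) in a state space model calls for an auxiliary model that is fast, parsimonious and accurate. We construct one for a smooth, elliptic, mean-reverting diffusion with known initial state. All coordinates are observed at small intervals $\Delta$, through additive noise whose density is known and regular but need not be Gaussian. For every $k$, the auxiliary model has the same parameters as the true model, and its likelihood is computed by an explicit recursion whose dimension depends on neither $\Delta$ nor the sample size $T$. Its Kullback–Leibler error, and the mean squared error of its centred score, are at most $CT\Delta^k$ for all $T$. Over polynomially long samples the latent diffusion model thus agrees with an observation-driven model, in total variation, to any prescribed order. If the drift and diffusion coefficients identify the parameters, the binding function is injective for each sufficiently small fixed $\Delta$. ABC based on the auxiliary maximum likelihood estimator, with a smooth prior and tolerance $o(T^{-1/2})$, then has limiting mean total variation distance at most $C\Delta^k$ from the exact posterior. All results apply to the log-normal stochastic volatility model. A fixed-span likelihood approximation holds for the Heston model without leverage under the Feller condition.

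*Keywords:* Likelihood-free methods, latent diffusion models, asymptotic sufficiency, asymptotic equivalence, non-linear filtering, stochastic volatility.

*JEL Classification:* C11, C22, C58

## 1 Introduction

Approximate Bayesian computation (ABC) retains those parameter draws for which simulated data resemble the observed data, as judged by a summary statistic. Its accuracy is limited by the information that the summary carries. A popular source of summaries, following Drovandi *et al.* (2011), is the maximum likelihood estimator (MLE) of a tractable auxiliary model.

Martin, McCabe, Maneesoonthorn and Robert (2014) develop this approach for state space models, with latent diffusions as the leading case. They observe that two aims compete. Asymptotic sufficiency can be pursued with an increasing number of auxiliary parameters, as in Gallant and Long (1997), but ABC deteriorates as the summary grows. They therefore use a parsimonious model, evaluated by the unscented Kalman filter, and name the design of a fast and accurate auxiliary model as the main outstanding problem. Martin *et al.* (2019) prove consistency under an identification condition that can rarely be checked, and leave proximity to sufficiency as a heuristic. General ABC asymptotics (Frazier *et al.*, 2018; Li and Fearnhead, 2018) take the summary as given.

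We solve this design problem for smooth, elliptic, mean-reverting diffusions that are observed at a small interval $\Delta$, with known initial state and known additive noise law. The auxiliary model is a Kalman-type filter followed by a finite cascade of stable linear recursions. Lengthening the cascade adds no parameters. Three results are proved, for any prescribed $k$.

First, each predictive density has mean Kullback–Leibler error $O(\Delta^k)$, uniformly in time and over non-parametric classes of coefficients. Second, the centred auxiliary score has mean squared error $O(\Delta^k)$ per observation, however long the sample. Third, if the coefficients identify the parameters, the identification conditions of Martin *et al.* (2014) hold at every small fixed $\Delta$. With one statistic per parameter, ABC then comes within $O(\Delta^k)$ of the exact posterior as the sample grows. No stability assumption is placed on the exact filter.

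Exact finite-dimensional filters are exceptional (Chaleyat-Maurel and Michel, 1984). The closest work on approximate ones concerns state estimation under small Gaussian noise (Katzur *et al.*, 1984; Picard, 1986, 1991). The idea that a perturbation expansion leads to a finite cascade goes back at least to Hazewinkel (1981). Updating a filter with the score of the measurement density is familiar from Nelson and Foster (1994) and Creal *et al.* (2013); see Livieri and Palmari (2026) for recent results, and Huang *et al.* (2026) for likelihood recursions based on Fourier series. For diffusions observed with noise, Gloter and Jacod (2001) and Ogihara (2018) develop first-order estimation theory. Wang (2002) shows that GARCH models are not asymptotically equivalent to their diffusion limits, and Brown *et al.* (2003) recover equivalence at lower sampling frequencies. To our knowledge, approximation of the full law of the data and of its score to every order, by a recursion of fixed dimension, is new.

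Section 2 describes the setting, and Section 3 constructs the auxiliary model. Section 4 proves the three results, which Section 5 applies to stochastic volatility. Section 6 discusses their limits.

## 2 ABC in Latent Diffusion Models

### 2.1 Outline of the setting

The state and the observations take values in $\mathbb R^d$ and satisfy
$$
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=x_0,\qquad y_i=X_{i\Delta}+e_i,\quad 0\le i<T. \tag{1}
$$
The $e_i$ are independent of each other and of $W$, with density $g$. Both $g$ and $x_0$ are known. We write $X_i$ for $X_{i\Delta}$, $a=\sigma\sigma'$, $\mathcal L$ for the generator and $R_t$ for the transition semigroup. The density of $\mathbf y=(y_0,\dots,y_{T-1})$ is $p$, and $p_i$ is the predictive density of $y_i$.

When the coefficients depend on a parameter $\phi\in\Phi$, let $L_a(\beta)$ be an auxiliary log-likelihood and $\widehat\beta(\mathbf y)$ a measurable maximizer over $\Phi$. ABC draws $\phi$ from a prior $\pi$, simulates $\mathbf z$ from (1), and accepts the draw if
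$$
|\widehat\beta(\mathbf z)-\widehat\beta(\mathbf y)|\le\varepsilon. \tag{2}
$$
The law of an accepted draw is $\Pi^\varepsilon_{\mathbf y}$, and the exact posterior is $\Pi_{\mathbf y}$. For measures and densities, $\|\cdot\|$ is the total variation ($L^1$) norm.

### 2.2 Regularity conditions

For a multi-index $\alpha$ put $\psi_\alpha=(-1)^{|\alpha|}\partial^\alpha g/g$, and let $s=-\nabla\log g$. Coordinates are chosen so that $E\,s(e)s(e)'=I$.

**(C1)** The functions $b$ and $\sigma$ are smooth. The quantities $b(0)$, $\sigma$, $\sigma^{-1}$, and every derivative of $b$ and $\sigma$ of positive order, are bounded. Also $x'b(x)\le C-c|x|^2$ for some $c>0$.

**(C2)** The density $g$ is positive and smooth, with mean zero and a finite exponential moment. For all $\alpha$ and $q$ there is $C$ such that $E|\psi_\alpha(e+v)|^q\le Ce^{C|v|}$ for all $v$.

**(C3)** The set $\Phi$ is a compact box. The coefficients are smooth in $(x,\phi)$ and satisfy (C1) uniformly. Each $\phi$-derivative of $b$ or $\sigma$ obeys the boundedness conditions that (C1) places on $b$ or $\sigma$ and their $x$-derivatives.

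**(C4)** For some ball $\mathbb B$ and $c>0$, and all $\beta,\phi\in\Phi$,
$$
\int_{\mathbb B}\big(|b(x;\beta)-b(x;\phi)|+|a(x;\beta)-a(x;\phi)|\big)\,dx\ge c|\beta-\phi|.
$$

A *class* is any family of pairs $(b,\sigma)$ that satisfies (C1) with common constants. We use three standard facts, each uniform over a class:

- $\sup_tEe^{q|X_t|}<\infty$ for all $q$;
- for $t\ge1$, the density of $X_t$ is bounded below on each ball;
- $R_t(x,\cdot)$ is within $C(1+|x|^2)e^{-ct}$ of the invariant law in total variation (Harris's theorem; see Hairer and Mattingly, 2011).

Under (C2), $E\psi_\alpha(e)=0$ for $\alpha\ne0$, and hence $E\nabla s(e)=I$. The set $\mathcal P$ of polynomials in the $\psi_\alpha$ is closed under differentiation, and its members obey the moment bound in (C2).

The construction has an integer order $r\ge8$. Constants $c,C,\Delta_0$ may depend on $r$, the conditions, $x_0$ and the prior, but never on $\Delta$, $T$ or $i$. We always take $\Delta\le\Delta_0$. For random variables, $Z=O(\kappa)$ means $\|Z\|_q\le C_q\kappa$ for each $q$ once $\Delta$ is small enough. Only finitely many $q$ are needed for a given $r$. The symbol $E_i$ denotes conditioning on $(X_t)_{t\le i\Delta}$ and $(e_j)_{j<i}$.

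Two exponents may change from line to line. The exponent $K=K(r)$ tends to infinity with $r$. The exponent $\nu$ is an absolute constant, **independent of $r$**.

## 3 The Cascade Approximation for the Latent Diffusion Model

### 3.1 Construction

Put
$$
\rho=\Delta^{1/16},\qquad \delta=\rho^4,\qquad h=\rho^8 .
$$
Informally, the filtering distribution has width $\delta$ and remembers about $1/h$ observations. With $w_i=y_i-\bar x_i$, define
$$
\begin{aligned}
\bar x_{i+1}&=\bar x_i+hw_i,\\
m_{i+1}&=m_i+h\Sigma_i\{s(w_i)-(m_i-\bar x_i)\},\\
\Sigma_{i+1}&=\Sigma_i+h\{a(\bar x_i)-\Sigma_i^2\},
\end{aligned}\tag{3}
$$
starting from $\bar x_0=m_0=x_0$ and $\Sigma_0=0$. Here $\bar x_i$ is a parameter-free pilot estimate, and $N(m_i,h\Sigma_i)$ is a first approximation to the filter. Set $\lambda_i=(m_i-\bar x_i)/\delta$.

The map $u\mapsto u-hu^2$ is increasing on $[0,1/(2h)]$. Comparing the extreme eigenvalues of $\Sigma_i$ with scalar recursions therefore gives
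$$
0\preceq\Sigma_i\preceq CI\ \text{ for all }i,\qquad \Sigma_i\succeq cI\ \text{ for }i\ge1/h. \tag{4}
$$

We correct the Gaussian approximation by a differential operator. Drop the time index. For a polynomial $Q(\zeta)$ on $\mathbb R^d$ and a test function $F$, let
$$
\mu[Q](F)=E\big\{(Q(\rho^5\partial)F)(m+\delta\Sigma^{1/2}Z)\big\},\qquad Z\sim N(0,I).
$$
Leibniz's rule and Gaussian integration by parts give
$$
\mu[Q](\partial_jF)=\rho^{-5}\mu[\zeta_jQ](F),\qquad
\mu[Q]\big((x-\bar x)_jF\big)=\mu[\mathcal X_jQ](F), \tag{5}
$$
where
$$
\mathcal X=\rho^3\Sigma\zeta+\rho^4\lambda+\rho^5\partial_\zeta .
$$
The components of $\mathcal X$ commute, since $\Sigma$ is symmetric. Functions of $\bar x+\mathcal X$ are read as Taylor series about $\bar x$. Define the formal power series in $\rho$
$$
\begin{aligned}
\mathcal G&=\sum_\alpha\psi_\alpha(w)\mathcal X^\alpha/\alpha!,\\
\mathcal A&=\tfrac12\rho^6\sum_{j,l}\zeta_j\zeta_l\,a_{jl}(\bar x+\mathcal X)+\rho^{11}\sum_j\zeta_j\,b_j(\bar x+\mathcal X),\\
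\mathcal S&=\exp\big\{-\rho^3\zeta'\Sigma(s(w)-\rho^4\lambda)-\tfrac12\rho^6\zeta'(a(\bar x)-\Sigma^2)\zeta\big\}.
\end{aligned}
$$
They represent, in turn, multiplication by $g(y-x)/g(w)$, the operator $\Delta\mathcal L$, and the change from $(m_i,\Sigma_i)$ to $(m_{i+1},\Sigma_{i+1})$.

Let $Q$ have degree at most $r$ and $Q(0)=1$, and put $U=\mathcal Se^{\mathcal A}\mathcal GQ$. Define $\Psi(Q)$ by expanding $U(\zeta)/U(0)$ and keeping the terms of degree at most $r$ in $\rho$ and at most $r$ in $\zeta$. This is a finite symbolic calculation, carried out once.

**Lemma 1.** *We have*
$$
\Psi(Q)(\zeta)=Q((I-h\Sigma)\zeta)+\rho^5N(Q)(\zeta).
$$
*Here $N(Q)$ is a finite sum of terms $\kappa\,t(w)\zeta^\alpha$ with $1\le|\alpha|\le r$ and $t\in\mathcal P$. Each $\kappa$ is a polynomial in $\rho,\lambda,\Sigma$, the coefficients of $Q$, and the values and derivatives of $a,b$ at $\bar x$. In every term, either $Et(e)=0$ or $\kappa$ is divisible by $\rho^4$.*

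*Proof.* Write $\equiv$ for equality modulo $\rho^9$. Expanding $\log g$ gives
$$
\mathcal G\equiv e^{s'\mathcal X}\big(1-\tfrac12\mathcal X'\nabla s\,\mathcal X\big).
$$
The commutator of $s'\Sigma\zeta$ and $s'\partial_\zeta$ is a scalar. Hence, modulo $\rho^9$, $e^{s'\mathcal X}$ is a scalar multiple of $e^{\rho^3s'\Sigma\zeta}(1+\rho^5s'\partial_\zeta)$. Moreover,
$$
\mathcal Se^{\mathcal A}e^{\rho^3s'\Sigma\zeta}\equiv1+\tfrac12\rho^6|\Sigma\zeta|^2+\rho^7\zeta'\Sigma\lambda,
$$
$$
\tfrac12\mathcal X'\mathcal X\equiv\tfrac12\rho^6|\Sigma\zeta|^2+\rho^7\zeta'\Sigma\lambda+h\zeta'\Sigma\partial_\zeta+\tfrac12h(|\lambda|^2+\operatorname{tr}\Sigma).
$$
The terms of orders six and seven in these two expressions cancel. Up to a scalar factor, therefore, $U\equiv Q-h\zeta'\Sigma\partial_\zeta Q+\rho^5\Theta$, where
$$
\Theta=s'\partial_\zeta Q-\tfrac12\rho^{-5}\mathcal X'(\nabla s-I)\mathcal XQ .
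$$
This is a polynomial in $\rho$, and it is linear in the centred functions $s$ and $\nabla s-I$. Normalizing,
$$
U/U(0)\equiv Q((I-h\Sigma)\zeta)+\rho^5\{\Theta-\Theta(0)Q\}.
$$
Truncation preserves this form. ∎

To obtain a recursion that is stable for all time, we replace iteration of $\Psi$ by a cascade. Set $Q_i^0=1$ for all $i$ and $Q_0^l=1$ for all $l$, and let
$$
Q^l_{i+1}(\zeta)=Q^l_i((I-h\Sigma_i)\zeta)+\rho^5N_i(Q_i^{l-1})(\zeta),\qquad l=1,\dots,r. \tag{6}
$$
The approximate filter is $\mu_i=\mu[Q_i^r]$, formed with $(m_i,\Sigma_i)$. It need not be positive. Its moments are the explicit polynomials
$$
M_{i,\alpha}=\mu_i\big((x-\bar x_i)^\alpha\big)/\alpha!=(\mathcal X^\alpha Q_i^r)(0)/\alpha!,\qquad 1\le|\alpha|\le r.
$$

Fix a smooth, compactly supported $\chi$ with $\chi(u)=u$ on $[-1,1]$. Put $\widetilde\psi_\alpha=\rho^{-1}\{\chi(\rho\psi_\alpha)-E\chi(\rho\psi_\alpha(e))\}$. The centring constants depend only on $g$ and $\Delta$. The **auxiliary predictive density** is
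$$
f_i(y)=g(y-\bar x_i)\Big\{1+\sum_{1\le|\alpha|\le r}\rho^2\chi(M_{i,\alpha}/\rho^2)\,\widetilde\psi_\alpha(y-\bar x_i)\Big\}. \tag{7}
$$
The expression in braces is within $C\rho$ of one, and $f_i$ integrates to one. Thus $f(\mathbf y)=\prod_{i<T}f_i(y_i)$ is a probability density, and we take $L_a=\log f$. The dimension of (3) and (6), and the number of operations per observation, depend only on $r$ and $d$.

### 3.2 Stability

To *restart* at step $j$ means to set $\bar x_j=m_j=X_j$, $\Sigma_j=0$ and $Q_j^l=1$. A superscript $[j]$ marks the restarted recursion. All bounds below use $x_0$ only through the moments of $X$. They therefore also hold after a restart, on averaging over $X_j$.

**Lemma 2.** *Assume (C1) and (C2). Let the data come from any member of a class, and run the recursion with any member.*

*(a) $X_i-\bar x_i=O(\delta)$, $\lambda_i=O(1)$ and $Q_i^l-Q_i^{l-1}=O(\rho^l)$. Under (C3), these bounds also hold for derivatives in the auxiliary parameter $\beta$ and for suprema over $\beta$, and the derivatives of $\Sigma_i$ are bounded.*

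*(b) Let $\ell_i$ be $\log f_i(y_i)$ or, under (C3), any of its $\beta$-derivatives. Then $\ell_i=O(1)$, $E\ell_i$ converges as $i\to\infty$, and for $j\le i$,*
$$
\|\ell_i-\ell_i^{[j]}\|_4\le C\min\{1,\Delta^{-C}e^{-ch(i-j)}\},\qquad
\|E_j\ell_i-E\ell_i\|_2\le Ce^{-c\Delta(i-j)}. \tag{8}
$$
*In particular, $\sum_{i\ge j}\|\ell_i-\ell_i^{[j]}\|_4\le C/\Delta$ and $\operatorname{Var}\sum_{i<T}\ell_i\le CT/\Delta$.*

*Proof.* Consider a recursion $v_{i+1}=J_iv_i+u_i$ with $v_0=0$. Suppose that $J_i$ is predictable, with norm at most one, and at most $1-ch$ for $i\ge1/h$. We claim that
$$
u_i=O(\delta\kappa)\ \text{ and }\ E_iu_i=O(h\kappa)\quad\Longrightarrow\quad v_i=O(\kappa). \tag{9}
$$
For $q\ge2$, the 2-smoothness of $L^q$ gives $\|Y+Z\|_q^2\le\|Y\|_q^2+C_q\|Z\|_q^2$ whenever $E(Z\mid Y)=0$. Hence
$$
\|v_{i+1}\|_q^2\le\big\{(1-ch1_{i\ge1/h})\|v_i\|_q+Ch\kappa\big\}^2+Ch\kappa^2,
$$
and (9) follows by iteration.

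Apply (9) to $\xi_i=X_i-\bar x_i$, which satisfies
$$
\xi_{i+1}=(1-h)\xi_i+X_{i+1}-X_i-he_i .
$$
This gives $\xi_i=O(\delta)$. Solving the recursion splits $\xi_i$ into three parts:

- a drift part, bounded by $h$ times a weighted average of $|b(X_t)|$;
- a stochastic integral with quadratic variation at most $Ch$;
- a sum of the $e_j$ with weights at most $h$ and total weight at most one.

Consequently $e^{|\xi_i|}=O(1)$. Since $w_i=e_i+\xi_i$, condition (C2) yields
$$
t(w_i)=O(1),\qquad E_it(w_i)=Et(e)+O(\delta)\qquad(t\in\mathcal P). \tag{10}
$$
Next, $\lambda_{i+1}=(I-h\Sigma_i)\lambda_i+\delta\{\Sigma_is(w_i)-w_i\}$, so (4), (9) and (10) give $\lambda_i=O(1)$.

Give polynomials the rotation-invariant norm $|Q|^2=\sum\alpha!\,Q_\alpha^2$. On polynomials without constant term, substitution by $I-h\Sigma_i$ has norm at most that of $I-h\Sigma_i$. By Lemma 1, (10) and induction on $l$, the forcing term in the recursion for $Q^l-Q^{l-1}$ is $O(\rho^5\rho^{l-1})$. Its conditional mean is $O(\rho^9\rho^{l-1})$. So (9) applies with $\kappa=\rho^l$.

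Differentiation in $\beta$ leaves the functions $t(w_i)$, and hence their centring, unchanged. Derivatives of the contraction contribute forcing terms with a factor $h$. For derivatives of $\Sigma_i$, the contraction is $D\mapsto D-h(\Sigma_iD+D\Sigma_i)$ in the Frobenius norm. Induction on the order of differentiation gives the derivative bounds, and Sobolev's inequality on $\Phi$ gives the suprema. This proves (a).

By (a), $M_{i,\alpha}$ and its derivatives are $O(\delta)$. Thus the $\beta$-derivatives of $\log f_i(y)$ are $O(1)$, even after taking the supremum over $y$. The density $g$ is bounded, because all its derivatives are integrable. Together with the exponential moment, this gives $\log g(e)$ all moments. Hence $\log g(w_i)=O(1)$ by (C2).

To compare the original and restarted recursions, order the variables as $\bar x,\Sigma,\lambda,Q^1,\dots,Q^r$, each followed by its derivatives. Every difference obeys a linear recursion that contracts at rate $ch$ after at most $1/h$ steps. For $\Sigma$, use $\Sigma^2-\widetilde\Sigma^2=\Sigma D+D\widetilde\Sigma$ with $D=\Sigma-\widetilde\Sigma$. By Hölder's inequality, the forcing is bounded in $L^q$ by $C\Delta^{-C}$ times the $L^{2q}$ norms of earlier differences. Induction along the list gives the first bound in (8).

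The second bound is immediate if $\Delta(i-j)\le1$. Otherwise restart at the midpoint $j'$, which costs at most $Ce^{-c\Delta(i-j)}$. The variable $E_{j'}\ell_i^{[j']}$ is a function of $X_{j'}$ with bounded fourth moment. Exponential ergodicity and truncation then give the bound. Restarting at a large fixed lag shows in the same way that $E\ell_i$ converges. ∎

### 3.3 Accuracy of a single step

Call step $i$ *regular* if
$$
|\lambda_i|\le\rho^{-1},\quad |\bar x_i|\le\rho^{-1},\quad |Q_i^r-1|\le1,\quad |Q_i^r-Q_i^{r-1}|\le\rho^{r-1}.
$$
This event depends only on $y_0,\dots,y_{i-1}$. By Lemma 2 and Markov's inequality, it fails with probability at most $C\rho^r$.

**Lemma 3.** *Let $F$ be a smooth map from $\mathbb R^d$ into a Banach space, with $\|\partial^\alpha F\|\le C_\alpha\delta^{-|\alpha|}$ for every $\alpha$. At a regular step,*
$$
\int\big\|\mu_i\big(g(y-\cdot)R_\Delta F\big)-f_i(y)\,\mu_{i+1}(F)\big\|\,dy\le C\rho^{r/2},
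$$
*where $\mu_{i+1}$ is computed with $y_i=y$.*

*Proof.* Say that a function $G$ has *size* $\kappa$ if, for each $\alpha$,
$$
\delta^{|\alpha|}\|\partial^\alpha G(x)\|\le C_\alpha\kappa\,(1+|x-m_i|/\delta)^{C_\alpha}.
$$
Then $\|\mu_i(G)\|\le C\kappa$. Sizes multiply under products, and at a regular step $x-\bar x_i$ has size $\rho^3$. The operator $\Delta\mathcal L$ multiplies size by $h$. For $t\le\Delta$, $R_t$ preserves size. Indeed, the derivatives of the stochastic flow have bounded moments, and its displacement from $x$ is $O(h+h^2|x|)$.

Now make three replacements:

- replace $g(y-x)$, viewed as an $L^1(dy)$-valued function of $x$, by its Taylor polynomial of degree $r$ at $\bar x_i$;
- replace $R_\Delta$ by $\sum_{j\le r}(\Delta\mathcal L)^j/j!$, using Dynkin's formula;
- replace $a$ and $b$ in $\mathcal L$ by their Taylor polynomials of degree $r$ at $\bar x_i$.

Each remainder has size at most $\rho^{3r}$. By (5), what remains is $g(w)\mu[U_1](F)$, where $w=y-\bar x_i$ and $U_1$ is a polynomial equal to $e^{\mathcal A}\mathcal GQ_i^r$ modulo $\rho^{r+1}$.

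Move $(m,\Sigma)$ along the segment from $(m_{i+1},\Sigma_{i+1})$ to $(m_i,\Sigma_i)$. By the heat equation, differentiating $\mu[U_1](F)$ along this segment multiplies $U_1$ by $\log\mathcal S$. The coefficients of $\log\mathcal S$ are at most $C\rho^3(1+|s(w)|)$. A fourth Taylor expansion, with integrated error at most $C\rho^{3r}$, therefore gives $g(w)\mu[U_2](F)$. Here $\mu$ is formed with $(m_{i+1},\Sigma_{i+1})$, and $U_2=U$ modulo $\rho^{r+1}$.

Since $U(0)=(\mathcal GQ_i^r)(0)$, the polynomial
$$
U_2-\Big(1+\sum_{1\le|\alpha|\le r}M_{i,\alpha}\psi_\alpha(w)\Big)\Psi(Q_i^r)
$$
contains only terms of degree above $r$ in $\rho$ or in $\zeta$. Each factor $\lambda_i$ or $b(\bar x_i)$ is at most $C/\rho$ and comes with at least four powers of $\rho$. So terms of the first kind are bounded by $\rho^{3r/4}$ times a polynomial in the $|\psi_\alpha(w)|$. For terms of the second kind, use $\|\mu[\zeta^\alpha](F)\|\le C\rho^{|\alpha|}$. All these bounds are integrable against $g(w)$.

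Finally, (6) gives
$$
Q^r_{i+1}-\Psi(Q_i^r)=\rho^5\{N_i(Q_i^{r-1})-N_i(Q_i^r)\},
$$
which contributes at most $C\rho^r$. The cutoff on $M_{i,\alpha}$ in (7) is inactive, since $|M_{i,\alpha}|\le C\rho^3$. The difference $\widetilde\psi_\alpha-\psi_\alpha$ is smaller than any power of $\rho$ in each $L^q(g)$. ∎

The test function that we need is the law of the future data. The following lemma, proved in the Appendix, shows that it is smooth on the required scale.

**Lemma 4.** *Let $1/h\le n\le3/h$, and let $F(x)$ be the law of $(y_0,\dots,y_{n-1},X_n)$ given $X_0=x$. Under (C1) and (C2), $F$ is smooth in total variation, and $\partial_x^\alpha F$ has a density relative to $F$ that is $O(\delta^{-|\alpha|})$, uniformly in $x$. Under (C3) the same holds with $j$ further derivatives in $\phi$, the bound being $O(\delta^{-|\alpha|-j}(1+|x|)^j)$.*

## 4 Auxiliary Model-Based Inference

### 4.1 Accuracy of the likelihood

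**Theorem 1.** *Assume (C1) and (C2). For every $k$ and all sufficiently large $r$, there are $C$ and $\Delta_0$ such that, for $\Delta\le\Delta_0$ and every $T$,*
$$
\|p-f\|\le CT\Delta^k,\qquad \sup_{i\ge0}E\,\mathrm{KL}(p_i\,\|\,f_i)\le C\Delta^k .
$$
*Hence $\mathrm{KL}(p\,\|\,f)\le CT\Delta^k$. The bounds are uniform over any class.*

*Proof.* We telescope local weak errors against smooth test functions, as in the analysis of cubature filters (Crisan and Ortiz-Latorre, 2013).

Let $n=\lceil1/h\rceil$, and append $V=(y_T,\dots,y_{T+n-1},X_{T+n})$ to the data. For $i\le T$, let $F_i(x)$ be the law of $(y_i,\dots,y_{T-1},V)$ given $X_i=x$. It is the image of the law in Lemma 4 under a Markov kernel that does not depend on $x$. It therefore satisfies the hypothesis of Lemma 3. Also, $F_i=g(y_i-\cdot)R_\Delta F_{i+1}$ for $i<T$.

Consider the signed measures $f_0\cdots f_{i-1}\,\mu_i(F_i)$. At $i=0$ this is the true law $\widetilde p$ of $(\mathbf y,V)$. At $i=T$ it is $\widetilde f=f\,\mu_T(F_T)$. Let $\mathcal E$ be the event that steps $0,\dots,T$ are all regular. Each $f_0\cdots f_{i-1}$ is a probability density, so Lemma 3 bounds each successive difference on $\mathcal E$ by $C\rho^{r/2}$. Thus
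$$
\|1_{\mathcal E}(\widetilde p-\widetilde f)\|\le CT\rho^{r/2}. \tag{11}
$$
The measure $\mu_T(F_T)$ has total mass one. Integrating out $V$ gives the same bound for $1_{\mathcal E}(p-f)$. Since $p$ and $f$ are probability densities and $P(\mathcal E^c)\le CT\rho^r$, the first assertion follows.

Next, $\log^+(p/f)=O(T)$, because $p\le(\sup g)^T$ and $\log f_i(y_i)=O(1)$. Splitting according to whether $p\le2f$ gives
$$
\mathrm{KL}(p\,\|\,f)\le C\|p-f\|+CT\|p-f\|^{1/2}.
$$
This is at most $C\Delta^K$ for $T\le2/\Delta$. By the chain rule, the second assertion holds for $i\le1/\Delta$.

For larger $i$, put $j=i-\lfloor1/\Delta\rfloor$ and let $p_i^{[j]}$ be the true predictive density given also $X_j$. Conditioning reduces entropy, so
$$
E\,\mathrm{KL}(p_i\|f_i)\le E\,\mathrm{KL}(p_i^{[j]}\|f_i^{[j]})+E\big|\log f_i^{[j]}(y_i)-\log f_i(y_i)\big|.
$$
The first term is covered by the short-sample bound, and the second by (8). ∎

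The mean distance between two posteriors is at most twice the distance between the corresponding joint laws. This gives the following consequence.

**Corollary 1.** *For any prior on a class, finite-dimensional or not, the posterior computed from $f$ is within $CT\Delta^k$ of the exact posterior, in prior predictive mean total variation. If $\Delta\to0$ and $T$ is bounded by a fixed power of $1/\Delta$, then for $r$ large enough the two models are asymptotically equivalent in Le Cam's sense.*

If $g$ is not Gaussian, no filter with Gaussian predictive densities can satisfy Theorem 1. By (7) and the theorem, $p_i$ approaches a translate of $g$, so the divergence per observation of such a filter stays bounded away from zero.

### 4.2 Accuracy of the score

For fixed $\Delta$, Corollary 1 says nothing as $T\to\infty$. In that regime ABC corrects the bias of the auxiliary estimator by simulation, and what matters is the centred score. Write
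$$
S=\partial_\phi\log p_\phi(\mathbf y),\qquad A(\beta)=\partial_\beta L_a(\beta),\qquad A=A(\phi).
$$

**Theorem 2.** *Assume (C1)–(C3). For every $k$ and all sufficiently large $r$, there are $C$ and $\Delta_0$ such that*
$$
E_\phi\big|S-(A-E_\phi A)\big|^2\le CT\Delta^k
$$
*for all $\Delta\le\Delta_0$, all $T$ and all $\phi\in\Phi$.*

*Proof.* It suffices to treat one coordinate of $\phi$. Fix $\theta\ge2$ and let $T_0=\Delta^{-\theta}$. The order $r$ is chosen after $\theta$.

*Samples with $T\le T_0$.* Let $\widetilde S$ be the score of $\widetilde p$. Split the $T+n$ steps into blocks of the lengths allowed in Lemma 4. The block scores, with the states at the ends of the blocks revealed, are martingale differences. Both $S$ and $\widetilde S$ are conditional expectations of their sum. Burkholder's inequality and the product rule give
$$
S,\widetilde S=O(T_0^{1/2}),\qquad \|\partial_\phi^2\widetilde p\|\le CT_0^2. \tag{12}
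$$

Let $\mathcal E_*$ be the event that, for every $\beta$ and $i\le T$, step $i$ is regular and the first two $\beta$-derivatives of $\rho\lambda_i$ and $Q_i^r$ are at most one. By Lemma 2, $P(\mathcal E_*^c)\le C\Delta^K$.

On $\mathcal E_*$, the first two derivatives of $\log f_\beta$ are at most $CT_0$. Write $\widetilde f_\beta=f_\beta\kappa_\beta$, where $\kappa_\beta=\mu_T(F_T)$ is evaluated at $\beta$. Lemma 4 gives
$$
\|\partial_\beta^j\kappa_\beta\|\le C\Delta^{-\nu}\qquad(j\le2)\quad\text{on }\mathcal E_*.
$$
The exponent does not depend on $r$, because each $x$-derivative of $F_T$ comes with a factor of at most $C\delta$, apart from at most two factors $1/\rho$ from derivatives of $\lambda_T$. Thus $\|1_{\mathcal E_*}\partial_\beta^2\widetilde f_\beta\|\le CT_0^2\Delta^{-\nu}$.

Inequality (11) holds on $\mathcal E_*$ at every parameter value. Taking a difference quotient with step $\rho^{r/4}$ gives
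$$
\|1_{\mathcal E_*}\partial_\phi(\widetilde p-\widetilde f)\|\le CT_0^2\Delta^{-\nu}\rho^{r/4}.
$$
Since $\partial_\phi\widetilde f=A\widetilde f+f\,\partial_\phi\kappa$, a further use of (11) shows that
$$
\big\|1_{\mathcal E_*}\{(\widetilde S-A)\widetilde p-f\,\partial_\phi\kappa\}\big\|\le C\Delta^K. \tag{13}
$$
The measure $\partial_\phi\kappa$ has total mass zero, so integrating out $V$ bounds $E(|S-A|1_{\mathcal E_*})$ by $C\Delta^K$. Without integrating, (13) bounds $E(|\widetilde S-A|1_{\mathcal E_*})$ by $C\Delta^{-\nu}$. On $\mathcal E_*^c$, use (12), $A=O(T_0)$ and the Cauchy–Schwarz inequality. We obtain
$$
\|S-A\|_1\le C\Delta^K,\qquad\|\widetilde S-A\|_1\le C\Delta^{-\nu}.
$$
Interpolating the first bound with $L^8$ gives $\|S-A\|_4\le C\Delta^K$. This proves the theorem for $T\le T_0$.

It also gives $\|A\|_4\le CT_0^{1/2}$, and therefore
$$
\|\widetilde S-A\|_2\le\|\widetilde S-A\|_1^{1/3}\,\|\widetilde S-A\|_4^{2/3}\le C\Delta^{-\nu}T_0^{1/3}. \tag{14}
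$$

*Samples with $T>T_0$.* Divide the sample into blocks with lengths between $T_0/3$ and $T_0$. Reveal the state at their ends, a device used by Gloter and Gobet (2008). Let $\widetilde S_j$ be the score of the observations and terminal state of block $j$, given its initial state. Let $A_j$ be the part of $A$ that belongs to this block, and put $Z_j=\widetilde S_j-A_j$. Then
$$
S-A=E\Big(\sum_jZ_j\,\Big|\,\mathbf y\Big).
$$
Restart the recursion at the beginning of block $j$, and omit the last $n$ terms of $A_j$. By Lemma 2, this changes $A_j$ by at most $C/\Delta$ in $L^2$. So (14) gives $\|Z_j\|_2\le C\Delta^{-\nu}T_0^{1/3}$.

For $l>j$, the martingale difference $\widetilde S_l$ is uncorrelated with $Z_j$. By (8),
$$
\Big|\operatorname{Cov}\Big(Z_j,\sum_{l>j}A_l\Big)\Big|\le C\|Z_j\|_2/\Delta .
$$
Therefore
$$
\operatorname{Var}(S-A)\le\operatorname{Var}\sum_jZ_j\le C\,\frac T{T_0}\,\Delta^{-\nu}T_0^{2/3}=CT\Delta^{\theta/3-\nu}.
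$$
Take $\theta\ge3(k+\nu)$ and recall that $ES=0$. ∎

### 4.3 Identification and the ABC posterior

Let $\Phi_0$ be a compact box in the interior of $\Phi$. Put $\Lambda_T(\phi,\beta)=T^{-1}E_\phi L_a(\beta)$.

**Theorem 3.** *Assume (C1)–(C4). For every $k\ge1$ and all sufficiently large $r$, there are $C$ and $\Delta_0$ such that the following hold for each $\Delta\le\Delta_0$.*

*(i) For $\phi\in\Phi_0$, $T^{-1}L_a(\beta)$ converges in probability, uniformly in $\beta$, to a deterministic function with a unique maximizer $B(\phi)$. The map $B-\mathrm{id}$ has supremum and Lipschitz constant at most $C\Delta^k$. In particular, the binding function $B$ is injective on $\Phi_0$.*

*(ii) Let the prior have a continuously differentiable density on the whole parameter space, with support in $\Phi_0$. For all $T\ge3/\Delta$ and $\varepsilon>0$,*
$$
E\|\Pi_{\mathbf y}^\varepsilon-\Pi_{\mathbf y}\|\le C\Delta^k+C\Delta^{-\nu}\big(T^{-1/2}+\varepsilon T^{1/2}\big).
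$$
*The expectation is under the prior predictive law, and $\nu$ is an absolute constant. If $\Delta$ is fixed and $\varepsilon=o(T^{-1/2})$, the upper limit as $T\to\infty$ is at most $C\Delta^k$.*

*Proof. Step 1: separation of parameters.* Let the data come from $\phi$. Superscripts indicate the parameter used in the recursion. Put $\gamma_i=E\|f_i^\beta-f_i^\phi\|$.

The functions $\partial^\alpha g$ are linearly independent, as their Fourier transforms show. Hence, at a step that is regular for both parameters, (7) gives
$$
\|f_i^\beta-f_i^\phi\|\ge c|M_i^\beta-M_i^\phi|.
$$
Let $G$ be a scalar test function, possibly random, with fixed bounds on itself and its derivatives. Taylor expansion about $\bar x_i$ then gives
$$
E|\mu_i^\beta(G)-\mu_i^\phi(G)|\le C\gamma_i+C\Delta^K. \tag{15}
$$

Suppose now that $G$ depends only on $y_0,\dots,y_{i-1}$. By Lemma 3, $\mu_i^\beta(R^\beta_\Delta G)$ equals $\int f_i^\beta\,\mu^\beta_{i+1}(G)\,dy$ up to $C\Delta^K$ at a regular step. Replacing $f_i^\beta$ by $f_i^\phi$ in this integral costs at most $C|M_i^\beta-M_i^\phi|$, by (7). Replacing $f_i^\phi$ by $p_i$ costs at most $C\Delta^K$ in mean, by Theorem 1 and the Cauchy–Schwarz inequality.

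Subtract the same relation at $\beta=\phi$, and apply (15) at steps $i$ and $i+1$. The result is
$$
E\big|\mu_i^\phi\big((R_\Delta^\beta-R_\Delta^\phi)G\big)\big|\le C(\gamma_i+\gamma_{i+1}+\Delta^K).
$$
By Duhamel's formula, the variable on the left is
$$
\Delta(\mathcal L^\beta-\mathcal L^\phi)G(\bar x_i)+O(\Delta\delta|\beta-\phi|).
$$
Take $G=(x-\bar x_i)^\alpha$ near $\bar x_i$, for $|\alpha|=1,2$. This recovers the differences in $b$ and $a$ at $\bar x_i$, and hence at $X_i$ up to $O(\delta|\beta-\phi|)$. For $i\ge1/\Delta$, (C4) and the lower bound on the density of $X_i$ now give
$$
\Delta|\beta-\phi|\le C(\gamma_i+\gamma_{i+1}+\Delta^K).
$$
Average over $i$, and use Pinsker's inequality and Theorem 1. For $T\ge3/\Delta$ we obtain
$$
\Lambda_T(\phi,\phi)-\Lambda_T(\phi,\beta)\ge c\Delta^2|\beta-\phi|^2-C\Delta^K. \tag{16}
$$

*Step 2: the binding function.* By Lemma 2, the $\beta$-derivatives of $\Lambda_T$ are bounded. Let $H(\phi)=-\partial_\beta^2\Lambda_T(\phi,\beta)|_{\beta=\phi}$. Adding (16) at $\beta=\phi\pm\Delta^3v$, with $|v|=1$, shows that $H(\phi)\succeq c\Delta^2I$.

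Thus $\Lambda_T(\phi,\cdot)$ is strongly concave, with modulus $c\Delta^2$, on a ball of radius $c\Delta^2$ about $\phi$. By (16) it has a unique global maximizer $B_T(\phi)$, and $|B_T(\phi)-\phi|\le C\Delta^K$.

Let $\ell_i=\partial_\beta\log f_i(y_i)$ at $\beta=\phi$. Under $f_i$, both $\ell_i$ and $\partial_\beta\ell_i+\ell_i\ell_i'$ have mean zero. Under $p_i$, their means are at most $C\Delta^K$ in $L^2$, by Theorem 1. With (8), this gives
$$
|\operatorname{Cov}(\ell_i,\ell_j)|\le C\min\{\Delta^K,e^{-c\Delta|i-j|}\}\qquad(i\ne j).
$$
Hence $T^{-1}\operatorname{Var}A=H(\phi)+O(\Delta^K)$.

The variable $A(B_T(\phi))$ has mean zero. Theorem 2, with the variance bound of Lemma 2 for second derivatives, gives
$$
\|A(B_T(\phi))-S\|_2\le CT^{1/2}\Delta^K. \tag{17}
$$
The implicit function theorem now yields
$$
\partial_\phi B_T=\{-\partial_\beta^2\Lambda_T(\phi,B_T)\}^{-1}\,T^{-1}E\{A(B_T)S'\}=I+O(\Delta^K). \tag{18}
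$$

Let $\omega$ be the $C^2(\Phi)$ norm of $T^{-1}L_a-\Lambda_T(\phi,\cdot)$. Lemma 2 and Sobolev's inequality give $E\omega^2\le C/(T\Delta)$. They also show that $\Lambda_T(\phi,\cdot)$ converges uniformly with its derivatives. The limit inherits (16) and local strong concavity, so it has a unique maximizer $B(\phi)=\lim B_T(\phi)$. Part (i) follows from (18).

*Step 3: the estimator.* If $\omega\le c\Delta^6$, then (16) places $\widehat\beta$ in the ball of concavity. Expanding the first-order condition gives
$$
|\widehat\beta-B_T|\le C\Delta^{-\nu}\omega,\qquad
\big|T^{-1}A(B_T)+\partial_\beta^2\Lambda_T(\phi,B_T)(\widehat\beta-B_T)\big|\le C\Delta^{-\nu}\omega^2. \tag{19}
$$
If $\omega>c\Delta^6$, the same bounds hold because $\Phi$ is bounded and $|T^{-1}A(B_T)|\le\omega$.

Extend $B_T-\mathrm{id}$ and $H$ beyond $\Phi_0$ by composing with the projection onto $\Phi_0$. Then $B_T$ is a bi-Lipschitz bijection of the whole space. The map $H$ has Lipschitz constant at most $C\Delta^{-\nu}$, since its derivative is the sum of a bounded term and $-T^{-1}\operatorname{Cov}(\partial_\beta^2L_a,S)$. Put $\widetilde\phi=B_T^{-1}(\widehat\beta)$. From (17)–(19),
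$$
E_\phi\big|S-TH(\widetilde\phi)(\widetilde\phi-\phi)\big|\le C\Delta^{-\nu}+CT^{1/2}\Delta^K. \tag{20}
$$

*Step 4: the two posteriors.* For a value $\eta$ of the summary, let $\Gamma_\eta$ be the normal law with mean $B_T^{-1}(\eta)$ and precision matrix $TH(B_T^{-1}(\eta))$.

The standard normal law satisfies $E|u(Z)-Eu(Z)|\le CE|\nabla u(Z)|$ (Pisier, 1986). Apply this, after standardizing, to $u=d\Pi_{\mathbf y}/d\Gamma_{\widehat\beta(\mathbf y)}$. It gives
$$
\|\Pi_{\mathbf y}-\Gamma_{\widehat\beta(\mathbf y)}\|\le\frac C{\Delta T^{1/2}}\int\Big|S+\frac{\nabla\pi}\pi-TH(\widetilde\phi)(\widetilde\phi-\phi)\Big|\,\Pi_{\mathbf y}(d\phi).
$$
Denote the left side by $D(\mathbf y)$. By (20),
$$
ED(\mathbf y)\le C\Delta^K+C\Delta^{-\nu}T^{-1/2}.
$$
Also, $\|\Gamma_\eta-\Gamma_{\eta'}\|\le C\Delta^{-\nu}T^{1/2}|\eta-\eta'|$.

The ABC posterior is the average of $\Pi_{\mathbf z}$ over prior predictive draws $\mathbf z$ that satisfy (2). Therefore
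$$
\|\Pi^\varepsilon_{\mathbf y}-\Pi_{\mathbf y}\|\le D(\mathbf y)+E\{D(\mathbf z)\mid\mathbf y,\ \mathbf z\text{ accepted}\}+C\Delta^{-\nu}T^{1/2}\varepsilon .
$$
For the middle term we use the covering argument of Devroye and Wagner (1980). Let $\tau$ be the prior predictive law of $\widehat\beta$. A ball of radius $\varepsilon$ is covered by a fixed number of sets of diameter at most $\varepsilon$. Hence, for every $\eta'$,
$$
\int_{|\eta-\eta'|\le\varepsilon}\frac{\tau(d\eta)}{\tau\{u:|u-\eta|\le\varepsilon\}}\le C.
$$
By Fubini's theorem, the middle term has mean at most $C\,ED(\mathbf y)$. This proves (ii). ∎

Since $\nu$ does not depend on $r$, a single cascade serves every sample size. Under the conditions of Theorem 3(ii), use the auxiliary posterior directly when $T\le\Delta^{-2(k+\nu)}$. Otherwise use ABC with $\varepsilon\le\Delta^{k+\nu}T^{-1/2}$. For $r$ large enough, the mean error is at most $C\Delta^k$ in both cases.

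## 5 Application to Stochastic Volatility

Let returns be $\sqrt{\Delta V_{i\Delta}}\,\epsilon_i$, where the $\epsilon_i$ are independent standard normal variables, independent of $V$. The signs of the returns carry no information. After a known shift and rescaling, log squared returns have the form (1), with
$$
X=\frac{\log V}{\sqrt2},\qquad e_i=\frac{\log\epsilon_i^2-E\log\epsilon_i^2}{\sqrt2}.
$$
The density of $\log\epsilon_i^2$ is proportional to $\exp(u/2-e^u/2)$, and its Fisher information is $1/2$. Each $\psi_\alpha$ is a polynomial in $e^u$. Thus (C2) holds with the stated normalization.

### 5.1 Case 1: Log-normal model

Suppose that $d\log V_t=(\phi_1-\phi_2\log V_t)\,dt+\phi_3\,dW_t$. Conditions (C1), (C3) and (C4) hold on every compact box with $\phi_2,\phi_3>0$. All three theorems therefore apply. For small $\Delta$, ABC with three statistics recovers the joint posterior of the three parameters, with limiting mean error at most $C\Delta^k$.

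### 5.2 Case 2: Heston model

Martin *et al.* (2014) study $dV_t=(\phi_1-\phi_2V_t)\,dt+\phi_3\sqrt{V_t}\,dW_t$ with $2\phi_1\ge\phi_3^2>0$. Here $\log V$ does not explode, but its coefficients violate the global bounds in (C1). A local version of Theorem 1 covers this model on any compact parameter set.

**Corollary 2.** *Assume (C2). Consider a family of non-explosive diffusions for which $b$, $\sigma$, $\sigma^{-1}$ and all their derivatives are bounded on compact sets, uniformly over the family. Let $T\Delta$ stay bounded as $\Delta\to0$. For every $k$ and all sufficiently large $r$,*
$$
\log p(\mathbf y)-\log f(\mathbf y)=O_P(\Delta^k)
$$
*under each member of the family. For any prior on the family, the exact and auxiliary posteriors are at total variation distance $O_P(\Delta^k)$ under the prior predictive law.*

*Proof.* Take $\sigma=a^{1/2}$, which leaves the law of the data unchanged. Fix $\varrho>|x_0|+1$. Outside the ball of radius $\varrho+2$, interpolate $\sigma$ smoothly to $I$ and $b$ to $-x$. The modified coefficients form a class. Drive both models by the same $W$ and $e_i$, so that they agree until $X$ leaves the ball.

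Let $\mathcal E_\varrho=\{\max_{i\le T}|\bar x_i|\le\varrho\}$. On this set of data the two auxiliary densities coincide. By Lemma 2, outside an event of probability $C\Delta^K$, the modified state stays within distance one of the current pilot throughout the sample. An exit from the ball then forces $\mathcal E_\varrho$ to fail in both models. So the two laws of the data agree on $\mathcal E_\varrho$ up to $C\Delta^K$, and Theorem 1 gives
$$
\|1_{\mathcal E_\varrho}(p-f)\|\le C\Delta^K,
$$
with $K$ independent of $\varrho$. Both assertions follow on $\mathcal E_\varrho$ from Markov's inequality. Finally,
$$
P(\mathcal E_\varrho^c)\le P\Big(\sup_{t\le T\Delta}|X_t|>\varrho-1\Big)+o(1),
$$
and the first term tends to zero as $\varrho\to\infty$. ∎

## 6 Conclusions and Discussion

For the latent diffusions treated here, parsimony places no polynomial limit on the accuracy of an auxiliary model. A recursion of fixed dimension, with exactly the parameters of the true model, reproduces the likelihood and the score to any prescribed order in $\Delta$. Identification of the auxiliary model then follows from identification of the diffusion coefficients. The results also show what simulation contributes. The bound for the auxiliary posterior grows with $T$, whereas the bound for ABC remains small.

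The theorems concern small $\Delta$. We have not optimized $r$ or the constants, and we make no claim about the order that works best in practice. Every coordinate of the state must be observed, and the noise law and initial state must be known. Theorem 3 concerns the distribution targeted by the MLE-based criterion (2), and does not treat the score-based criterion or Monte Carlo error. For the Heston model, a bound that is uniform in time would require control of excursions of the variance towards zero, and remains open.

## Appendix: Proof of Lemma 4

We use Malliavin integration by parts, following Gobet (2001). Put $\tau=n\Delta$, which is of order $h$, and let $Y_t=\partial_xX_t$.

Two standard facts are needed (Nualart, 2006, Sections 1.5, 2.2 and 2.3). First, the divergence operator is continuous between Malliavin–Sobolev spaces, with the loss of one derivative. Second, for $t\le1$, the variables $Y_t^{\pm1}$, $\sigma(X_t)^{\pm1}$ and their $x$-derivatives are bounded in every such space. These bounds are uniform in $x$, because the equations for the derivatives involve $b$ only through its derivatives of positive order. Under (C3), each derivative in $\phi$ introduces at most one factor $1+|x|$. We suppress these factors below.

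For a coordinate $\vartheta$ of $(x,\phi)$, define
$$
v_t=\tau^{-1}\sigma(X_t)^{-1}Y_tY_\tau^{-1}\partial_\vartheta X_\tau\quad(t\le\tau),\qquad \mathcal D=\partial_\vartheta-D_v,
$$
where $D_v$ is the Malliavin derivative in direction $v$. All Sobolev norms of $v$, and of its derivatives in $(x,\phi)$, are $O(\tau^{-1/2})=O(\delta^{-1})$. Since $D_tX_u=Y_uY_t^{-1}\sigma(X_t)$ for $t\le u$,
$$
\mathcal DX_u=\partial_\vartheta X_u-(u/\tau)Y_uY_\tau^{-1}\partial_\vartheta X_\tau .
$$
This is $O(1)$ in all Sobolev norms and vanishes at $u=\tau$. Write $\mathcal D^j$ for any product of $j$ such operators. Then $\mathcal D^jX_u=O(\delta^{1-j})$ for $j\ge1$, and $\mathcal D^j\operatorname{div}v=O(\delta^{-j-1})$.

Hold $\mathbf y=(y_0,\dots,y_{n-1})$ fixed, and let $\mathcal W=\prod_{i<n}g(y_i-X_i)$. For a smooth, compactly supported $G$ and a smooth functional $Z$, duality gives
$$
\partial_\vartheta E\{Z\,\mathcal W\,G(\mathbf y,X_\tau)\}=E\{(\mathcal DZ+Z\Xi)\,\mathcal W\,G(\mathbf y,X_\tau)\},
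$$
where
$$
\Xi=\operatorname{div}v+\sum_{i<n}s(y_i-X_i)'\mathcal DX_i .
$$
Integration over $\mathbf y$ with weight $\mathcal W$ restores the joint law. Under that law the $e_i=y_i-X_i$ are independent of $W$.

We claim that $\mathcal D^j\Xi=O(\delta^{-j-1})$. The divergence term has been dealt with. The term $\sum_is(e_i)'\mathcal D^{j+1}X_i$ is, given $W$, a sum of independent centred variables. It is therefore $O(n^{1/2}\delta^{-j})=O(\delta^{-j-1})$. In every other term, $s$ is differentiated $l\ge1$ times and is multiplied by $l+1$ factors $\mathcal D^{j_a}X_i$ with $\sum_aj_a=j+1$. Summing such a term over $i$ gives $O(n\delta^{l-j})$, which is again $O(\delta^{-j-1})$.

Iterating the duality formula from $Z=1$, a derivative of total order $j$ is represented by a weight that is $O(\delta^{-j})$. The conditional expectation of this weight given $(\mathbf y,X_\tau)$ is the density asserted in the lemma. These weak derivatives of all orders are locally bounded in total variation, so Taylor's formula shows that $F$ is smooth in that norm. ∎
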